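\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Iterative Differentiation of Frank-Wolfe Variants\\ and Greedy Methods for Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypergradients obtained by automatic differentiation through greedy lower-level solvers: away-step and pairwise Frank-Wolfe (FW), Gauss-Southwell coordinate descent, and matching pursuit. These methods converge linearly, but their iteration maps are discontinuous and none of their branches is a contraction. We prove that, at almost every parameter, the derivatives converge to the Jacobian of the solution whenever there are finitely many drop and swap steps. For the last two methods this condition is automatic. The rate is polynomial, and this cannot be improved: on a six-dimensional least-squares problem the exponent can be arbitrarily small. A random damping of the stepsize restores a linear rate. Finally, drop steps can destroy convergence. On polytopes with six vertices, the derivatives of both FW variants diverge exponentially on a whole interval of parameters, although the solution is interior and affine.
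\end{abstract}

\section{Introduction}

Hyperparameter tuning, data reweighting and optimization layers all require the derivative of the solution of one problem with respect to the variables of another. They are instances of the bilevel problem
\begin{equation}\label{eq:bilevel}
\min_{x\in \mathcal C}\ f(x):=E(w(x),x)\qquad\text{s.t.}\qquad w(x)=\argmin_{w\in P}\ell(w,x),
\end{equation}
where $\mathcal C\subset\R^m$, the loss $\ell$ is smooth and strongly convex in $w$, and $P$ is $\R^n$ or a polytope.

Iterative differentiation (ITD) estimates $\nabla f(x)$ by differentiating $t$ iterations of a lower-level solver. Approximate implicit differentiation (AID) solves a linear system instead. If the solver iterates a smooth contraction, both errors decay geometrically \citep{grazzi20}. \citet{palmieri26} combine this fact with an analysis of inexact vanilla, away-step and pairwise FW at the upper level. They reach accuracy $\tau$ with $\mathcal O(\log\tau^{-1})$ lower-level iterations per hypergradient, and show that the \emph{bad steps} of their variants (drop and swap steps) cost only a constant factor.

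The reasons for using these variants, cheap oracles and sparse iterates, apply at the lower level too. There, strong convexity makes them linearly convergent, as it does their unconstrained relatives, Gauss-Southwell descent and matching pursuit. It is natural to expect that the logarithmic bound carries over. However, a greedy solver selects its direction to reduce the error of the iterate, and nothing in the selection refers to the error of the derivative. Even the consistency of ITD is therefore in question.

\paragraph{Contributions.} Let $J_t(x)$ be the Jacobian returned by automatic differentiation after $t$ steps.
\begin{itemize}
\item \textbf{Convergence without continuity or contraction.} For almost every $x$, every run with finitely many bad steps satisfies $\|J_t(x)-Dw(x)\|=\mathcal O(t^{-c})$ for some $c>0$ (Theorem~\ref{th:conv}).
\item \textbf{The polynomial rate is sharp.} For every $c>0$, the error of Gauss-Southwell descent and of pairwise FW can be $\Omega(t^{-c})$ on a set of positive measure (Theorem~\ref{th:slow}). With randomly damped stepsizes the rate becomes linear (Theorem~\ref{th:random}).
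\item \textbf{Bad steps can cause exponential divergence.} This happens for both FW variants, on a quadratic problem, for every parameter in an interval (Theorem~\ref{th:div}). Up to a null set, bad steps are thus the only obstruction to consistency. AID on the active set is not affected by them (Proposition~\ref{pr:aid}).
\end{itemize}

\section{Related Work}

\paragraph{Differentiation of iterative methods.}
Convergence of the derivatives of smooth fixed-point iterations goes back to \citet{gilbert92}. \citet{bolte22} and \citet{grazzi24} treat nonsmooth, locally Lipschitz maps under a contraction condition. \citet{mehmood24} allow iteration-dependent maps, and \citet{bertrand22} analyze cyclic proximal coordinate descent. The ``curse of unrolling'' \citep{scieur22,mehmood26} is an initial growth of the derivative error, followed by linear convergence. The slowdown and divergence proved here are permanent. \citet{metz21} relate exploding unrolled gradients to chaotic dynamics. In our divergence examples the iterates converge linearly, and the instability appears after rescaling the error. For terminating programs with branches, automatic differentiation is correct almost everywhere \citep{mazza21}, but this does not allow one to exchange derivative and limit.

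\paragraph{Frank-Wolfe variants and greedy methods.}
Linear rates for the iterates are given by \citet{lacoste15} for the FW variants and by \citet{nutini15} for the Gauss-Southwell rule. \citet{bomze20} study active set identification. To differentiate through greedy selections, \citet{liu23} and \citet{taheri25} replace them by smooth surrogates. \citet{rafiey26} use the almost everywhere differentiability of a fixed number of FW steps. To the best of our knowledge, the limit of the derivatives has not been determined for any of the four unsmoothed methods considered here.

\section{Greedy algorithms and their derivatives}

This section states the main results. The proofs are in Appendix~\ref{app}.

\begin{assumption}\label{as}
The set $X\subset\R^m$ is open, $\ell\in C^3(\R^n\times X)$, and $\mu I\preceq\nabla^2_{11}\ell\preceq LI$ with $\mu>0$.
\end{assumption}

Let $A\subset\R^n$ be finite. For matching pursuit (MP), $P=\R^n$ and $A=-A$ spans $\R^n$. Gauss-Southwell descent is the case in which $A$ consists of the signed coordinate vectors. For the away-step (AS) and pairwise (PW) rules, $P=\conv(A)$. The iterate is then stored as a convex combination $w_t=\sum_{a\in A}\lambda_t^a a$, with active set $S_t=\{a:\lambda_t^a>0\}$. We allow AS and PW iterations to be mixed arbitrarily, which covers the pairwise method with controlled swaps of \citet{palmieri26}.

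\begin{algorithm}[h]
\caption{Greedy lower-level solver}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0\in P$ (with its weights) and factors $\xi_t\in[1/2,1]$, all independent of $x$.
\FOR{$t=0,1,\dots$}
\STATE Set $g_t=\nabla_1\ell(w_t,x)$ and choose $a_t\in\argmin_{a\in A}g_t^\top a$.
\STATE For AS and PW, choose also $b_t\in\argmax_{a\in S_t}g_t^\top a$.
\STATE \textbf{MP:} $d_t=a_t$ and $\eta_t^{\max}=\infty$.
\STATE \textbf{PW:} $d_t=a_t-b_t$ and $\eta_t^{\max}=\lambda_t^{b_t}$.
\STATE \textbf{AS:} if $g_t^\top(w_t-a_t)\ge g_t^\top(b_t-w_t)$, then $d_t=a_t-w_t$ and $\eta_t^{\max}=1$;\\ otherwise $d_t=w_t-b_t$ and $\eta_t^{\max}=\lambda_t^{b_t}/(1-\lambda_t^{b_t})$.
\STATE If $g_t^\top d_t=0$, stop: $w_t=w(x)$.
\STATE Set $\hat\eta_t=-g_t^\top d_t/(L\|d_t\|^2)$ (short step) or $\hat\eta_t=\argmin_{\eta\in\R}\ell(w_t+\eta d_t,x)$ (exact search).
\STATE Set $\eta_t=\min\{\xi_t\hat\eta_t,\eta_t^{\max}\}$ and $w_{t+1}=w_t+\eta_td_t$, and update the weights accordingly.
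\ENDFOR
\end{algorithmic}
\end{algorithm}

The standard methods have $\xi_t=1$. A step is \emph{bad} if $\eta_t=\eta_t^{\max}$, and \emph{good} otherwise. Apart from at most $|A|$ full FW steps, the bad steps are the drop and swap steps. A \emph{run} is an execution with any resolution of ties. If it stops, we extend it as a constant sequence.

Freeze the discrete decisions of a run at $x$: the selected points, the type of each direction, and whether each step is bad. The remaining formulas define $w_t$ as a $C^2$ function of the parameter near $x$. Its Jacobian at $x$ is $J_t(x)$. This is what automatic differentiation computes, an exact search being differentiated through its optimality condition.

\subsection{Convergence with finitely many bad steps}

\begin{theorem}\label{th:conv}
Under Assumption~\ref{as}, fix the input and the stepsize rule of Algorithm~\ref{alg}. For every $x\in X$ outside a Lebesgue null set, the map $w$ is differentiable at $x$, and every run at $x$ with finitely many bad steps satisfies
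\[
\|J_t(x)-Dw(x)\|\le C\,t^{-c}\qquad(t\ge1),
\]
where $C,c>0$ may depend on $x$ and on the run.
\end{theorem}

\begin{remark}\label{rem}
(i) MP and Gauss-Southwell descent have no bad steps. For AS and PW, let $A_0$ be the set of minimizers of $\nabla_1\ell(w(x),x)^\top a$ over $A$. There are finitely many bad steps if $A_0$ is affinely independent and $w(x)$ is in the relative interior of $\conv(A_0)$. Indeed, by Lemma~\ref{le:primal} the weights on $A_0$ then have positive limits, while $\hat\eta_t\to0$. This covers a simplex under strict complementarity.

(ii) The null set is necessary. Apply Gauss-Southwell descent to $\frac12\|w-(0,x)\|^2$ from $w_0=(1,0)$, with the short step for $L=2$. At $x=0$ the second coordinate is never selected, so $J_t(0)=0$ for all $t$.
\end{remark}

\subsection{Sharpness of the rate}

The iterates always converge linearly (Lemma~\ref{le:primal}). Nevertheless, the exponent in Theorem~\ref{th:conv} has no positive lower bound, even in a fixed dimension.

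\begin{theorem}\label{th:slow}
Consider, in $\R^6$ and with exact search and $\xi_t=1$, either Gauss-Southwell descent started at $0$, or PW on the unit $\ell_1$ ball started with uniform weights. For every $c>0$ there are a bounded open interval $X$, an invertible matrix $M$, an affine map $w\colon X\to\operatorname{int}P$ and a vector $\theta$ with the following properties.
\begin{enumerate}
\item[(i)] For $\ell(w,x)=\frac12\|M(w-w(x))\|^2$ and every $x\in X$, there is a run without bad steps such that
\begin{equation}\label{eq:slow}
|\theta^\top(J_t(x)-Dw(x))|\ge t^{-c}\qquad(t\ge1).
\end{equation}
\item[(ii)] There is a compact $K\subset X$, with $X\setminus K$ of arbitrarily small measure, and an arbitrarily small $C^\infty$ perturbation of $\ell$ with the same solution map, such that for every $x\in K$ the run has no ties and no bad steps, and satisfies \eqref{eq:slow}.
\end{enumerate}
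\end{theorem}

A small amount of randomness removes this behavior, without extra oracle calls.

\begin{theorem}\label{th:random}
Under Assumption~\ref{as}, let the $\xi_t$ be independent and uniform on $[1/2,1]$. Suppose that $d_t$ is selected as a Borel function of $(x,\xi_0,\dots,\xi_{t-1})$. For almost every $x$, the following holds with probability one. If the run has finitely many bad steps, then $\|J_t(x)-Dw(x)\|\le Cq^t$ for some $C>0$ and $q<1$ depending on the run.
\end{theorem}

\subsection{Divergence caused by bad steps}

\begin{theorem}\label{th:div}
Consider PW in $\R^2$ or AS in $\R^3$, with the short step and $\xi_t=1$. There are a polytope $P$ with six vertices, a starting vertex, an open interval $X$, a quadratic $\ell$ satisfying Assumption~\ref{as} and a vector $\theta$ with the following properties. The solution $w(x)$ is affine in $x$ and lies in the interior of $P$. For every $x\in X$, every run and every $j\ge0$,
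\[
|\theta^\top(J_t(x)-Dw(x))|\ge1.05^{\,j},\qquad\text{where } t=4j\text{ for PW and }t=5j\text{ for AS}.
\]
\end{theorem}

\begin{remark}
The PW runs contain one swap step, and all their other bad steps are drop steps. The theorem therefore also applies to the method of \citet{palmieri26} with any swap threshold $R\ge1$, when it is used at the lower level.
\end{remark}

\section{Convergence Results for the Bilevel Problem}

Let $E$ be $C^2$. The ITD estimate of the hypergradient of \eqref{eq:bilevel} is
\[
\widetilde\nabla f(x)=J_t(x)^\top\nabla_1E(w_t,x)+\nabla_2E(w_t,x).
\]
Its error is $\mathcal O(\|w_t-w(x)\|+\|J_t(x)-Dw(x)\|)$. Hence accuracy $\tau$ takes polynomially many lower-level iterations in $1/\tau$ under Theorem~\ref{th:conv}, and $\mathcal O(\log\tau^{-1})$ under Theorem~\ref{th:random}. With $E(w,x)=\theta^\top w$, Theorem~\ref{th:slow} shows that any prescribed power of $1/\tau$ can be necessary. Theorem~\ref{th:div} shows that the error can be unbounded even when $f$ is affine.

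For comparison, we consider AID on the active set of the FW variants. Implicit differentiation on an active set is a known technique \citep{niculae18,bertrand22}. Let $U_t$ have columns $a-a'$, for $a\in S_t$ and one fixed $a'\in S_t$. Starting from $u_0=0$, compute
\begin{equation}\label{eq:aid}
u_{j+1}=u_j+\frac{U_tU_t^\top}{L\|U_t\|_F^2}\Big(\nabla_1E(w_t,x)-\nabla^2_{11}\ell(w_t,x)\,u_j\Big),\qquad j=0,\dots,k-1,
\end{equation}
with $u_k=0$ if $|S_t|=1$. Set $\widehat\nabla f(x)=\nabla_2E(w_t,x)-\nabla^2_{12}\ell(w_t,x)^\top u_k$.

\begin{proposition}\label{pr:aid}
Under Assumption~\ref{as}, there is $q<1$, depending only on $A,\mu,L$, with the following property. For almost every $x$ and every run made of AS and PW steps, there is $C$ such that $\|\widehat\nabla f(x)-\nabla f(x)\|\le C(q^t+q^k)$ for all $t,k$.
\end{proposition}

Thus ITD and AID, which have nearly the same rate for contractions, can behave in opposite ways on the same run of a FW variant.

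\section{Illustrative Examples}\label{sec:ex}

We describe here the instances behind Theorems~\ref{th:slow} and~\ref{th:div}.

\paragraph{Slow convergence.}
For small $\alpha,\eps,\delta>0$, put
\[
\beta=\frac{2}{2+\alpha^2},\qquad \gamma=2\alpha\beta,\qquad \rho=\frac{10}{10+\eps^2},\qquad Z=\frac{10}{\rho\eps}.
\]
The matrix $M$ has the linearly independent columns
\begin{align*}
v_1&=(6,0,0,0,0,0), & v_2&=(0,5,0,0,0,0),\\
v_3&=4(1,1,\alpha,0,0,0), & v_4&=(2.4\rho\gamma)^{-1}(0,0,1,1,0,0),\\
v_+&=\tfrac1{10}(1,3,0,0,-\eps,0), & v_-&=\tfrac1{10}(-1,-3,0,0,0,-\eps),
\end{align*}
and $Mw(x)=-\delta(0,0,0,\gamma x,Z,Z)$. Only $v_4$ acts on the fourth coordinate of the residual. The columns $v_\pm$ tie periodically, and their order acts as a digit in a non-integer base expansion, in the spirit of \citet{renyi57}. We choose these digits so that each step along $v_4$ almost cancels the fourth coordinate, while keeping at least half of its derivative. The waiting times between such steps then grow at least geometrically.

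\paragraph{Divergence.}
Write $w=(y,z)\in\R^k\times\R$, with $k=1$ for PW and $k=2$ for AS. We identify an affine function $\phi$ on $\R^k$ with the point $(\nabla\phi,\eps\phi(0))$, and call $\phi$ the \emph{score} of that point. The set $A$ consists of the origin, the \emph{steep} points in Table~\ref{tab}, and \emph{flat} points with scores $-h+\eps^2h\psi$. Each instance has two flat points given by
\[
\psi_\pm(u)=(u^0-u^{\rm last}\mp\delta\mathbf e)^\top(u-u^{\rm last}),
\]
where $u^0$ and $u^{\rm last}$ are the first and last values of $u$ in its table. The PW instance has a third one, given by $\psi_0(u)=7(u-1)$. We take $w_0=0$, $L=1$, $X=(-\delta,\delta)$, and
\begin{equation}\label{eq:ell}
\ell(w,x)=\tfrac12\|y+\eps^4(u^0+x\mathbf e)\|^2+\tfrac\eps2(z+\eps^2)^2 .
\end{equation}
A rescaled error $u$ follows the cycle in the table. Adding $v$ and dropping it two steps later makes this cycle unstable. The points $\psi_\pm$ keep $u$ near the cycle without damping its derivative, as in stabilization by quantized feedback \citep{delchamps90}.

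\begin{table}[h]
\centering\small
\caption{The two limit cycles. Flat points have score close to $-h$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
PW: $h=7$, $\mathbf e=1$ & $u=-3$ & $1$ & $8$ & $2$\\
\midrule
$\phi_v=2u-2$ & $-8$ & $0$ & $14$ & $2$\\
$\phi_c=-u-4$ & $-1$ & $-5$ & $-12$ & $-6$\\
weight moves & $0\to v$ & $0\to\psi_0$ & $v\to c$ (bad) & $0\to\psi_\pm$\\
\bottomrule
\end{tabular}

\medskip
\begin{tabular}{lccccc}
\toprule
AS: $h=3$, $\mathbf e=(2,1)$ & $u=(-2,0)$ & $(0,0)$ & $(4,-4)$ & $(2,-4)$ & $(3,-6)$\\
\midrule
$\phi_v=11u_1$ & $-22$ & $0$ & $44$ & $22$ & $33$\\
$\phi_b=2u_1-2u_2-16$ & $-20$ & $-16$ & $0$ & $-4$ & $2$\\
$\phi_c=u_1-2u_2-15$ & $-17$ & $-15$ & $-3$ & $-5$ & $0$\\
step & to $v$ & to $b$ & drop $v$ & to $c$ & to $\psi_\pm$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and future directions}

For greedy solvers, linear convergence of the iterates does not pass to their derivatives. With finitely many bad steps ITD is consistent almost everywhere, and its worst-case rate is polynomial. With infinitely many it can diverge exponentially.

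Our upper bounds are pointwise in $x$, so they do not by themselves give an overall complexity for \eqref{eq:bilevel}. We also leave open whether the undamped methods have a linear rate for generic losses, and whether Theorem~\ref{th:div} holds with exact search.

\appendix
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Auxiliary results}

Write $e_t=w_t-w(x)$, $p=\nabla_1\ell(w(x),x)$ and $H=\nabla^2_{11}\ell(w(x),x)$. In this subsection and the next, $C$ and $c$ are positive constants that may depend on $x$ and on the run, but not on the time indices.

\begin{lemma}\label{le:primal}
There is $\rho\in(1/2,1)$, depending only on $A,\mu,L$, such that every run that does not stop has the following properties.
\begin{enumerate}
\item[(i)] $\|e_t\|\le C\rho^t$.
\item[(ii)] For large $t$, we have $p^\top d_t=0$, $\|d_t\|\ge c$ and $c\|e_t\|\le\hat\eta_t\le C\|e_t\|$. For AS and PW, also $S_t\subset A_0=\{a\in A:p^\top(a-w(x))=0\}$.
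\item[(iii)] If there are finitely many bad steps, then $\|e_s\|\le C\rho^{s-t}\|e_t\|$ for large $t$ and all $s\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The argument is standard. There is $\kappa>0$, depending only on $A$, such that
\[
-g_t^\top d_t\ge\kappa\,g_t^\top e_t/\|e_t\|.
\]
For MP this holds because $\conv(A)$ contains a ball around $0$. For AS and PW we have $-g_t^\top d_t\ge\frac12g_t^\top(b_t-a_t)$. By \citet[Theorem~3]{lacoste15}, $g_t^\top(b_t-a_t)$ is at least $g_t^\top e_t/\|e_t\|$ times the pyramidal width of $A$, which is positive.

Let $h_t=\ell(w_t,x)-\ell(w(x),x)$. Strong convexity gives $g_t^\top e_t\ge h_t+\frac\mu2\|e_t\|^2$ and $h_t\ge\frac\mu2\|e_t\|^2$. Hence
\begin{equation}\label{eq:gap}
-g_t^\top d_t\ge\kappa\sqrt{2\mu h_t}\ge\kappa\mu\|e_t\|.
\end{equation}
By the descent lemma and convexity along the line, a good step decreases $h_t$ by at least $(g_t^\top d_t)^2/(4L\|d_t\|^2)$. This is a fixed fraction of $h_t$. A bad step strictly decreases $h_t$, and it either reduces $|S_t|$ or permutes the weights. So at most $|A|\cdot|A|!$ bad steps are consecutive, and (i) follows.

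For AS and PW, $g_t\to p$ implies $a_t\in A_0$ for large $t$. Along good steps $g_t^\top(b_t-a_t)\to0$. Hence $S_t\subset A_0$ at a late good step, and then at all later times. Thus $p^\top d_t=p^\top e_t=0$ for large $t$. This also holds for MP, where $p=0$. Now \eqref{eq:gap} gives
\[
\kappa\mu\|e_t\|\le-g_t^\top d_t=-(g_t-p)^\top d_t\le L\|e_t\|\|d_t\|.
\]
Since $\mu\|d_t\|^2\le-g_t^\top d_t/\hat\eta_t\le L\|d_t\|^2$, this proves (ii). Finally, $p^\top e_t=0$ gives $h_t\le\frac L2\|e_t\|^2$, and (iii) follows.
\end{proof}

Let $\bar d_t$ be obtained from the formula for $d_t$ by replacing $w_t$ with $w(x)$. These vectors range over a finite set and are nonzero for large $t$. For some $\sigma_t\in\{0,\pm1\}$,
\[
d_t=\bar d_t-\sigma_te_t,\qquad e_{t+1}=(1-\sigma_t\eta_t)e_t+\eta_t\bar d_t.
\]
Since $\sum\eta_t<\infty$, for large $t$, every $s\ge t$ and every subspace $V$ we get
\begin{equation}\label{eq:mod}
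\bar d_t,\dots,\bar d_{s-1}\in V\quad\Longrightarrow\quad\dist(e_t,V)\le2\|e_s\|.
\end{equation}

The next estimate is classical for products of projections; see \citet{amemiya65} and \citet{meshulam96}. We prove the form that we need.

\begin{lemma}\label{le:proj}
Let $\mathcal D$ be a finite set of unit vectors in a Euclidean space, and let $\omega_0>0$. There is $\vartheta\in(0,1)$ with the following property. Let $R=R_k\cdots R_1$ be a product of any length, where $R_iy=y-\omega_i\langle y,d^i\rangle d^i$, $d^i\in\mathcal D$ and $\omega_i\in[\omega_0,1]$. Then $R$ has norm at most $\vartheta$ on $V=\operatorname{span}\{d^1,\dots,d^k\}$.
\end{lemma}

\begin{proof}
Each factor satisfies $\|R_iy\|^2\le\|y\|^2-\omega_0\langle y,d^i\rangle^2$. Put $\delta=(\|y\|^2-\|Ry\|^2)^{1/2}$, and let $\Pi_V$ be the orthogonal projection onto $V$. It suffices to prove $\|\Pi_Vy\|\le C\delta$ with $C$ depending only on $\mathcal D$ and $\omega_0$.

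We use induction on $\dim V$, the case $V=\{0\}$ being trivial. Let $j$ be the first index such that $d^1,\dots,d^j$ span $V$. Put $U=\operatorname{span}\{d^1,\dots,d^{j-1}\}$ and $\tilde y=R_{j-1}\cdots R_1y$. By induction, $\|\tilde y-y\|\le2\|\Pi_Uy\|\le C\delta$. Also $|\langle\tilde y,d^j\rangle|\le\delta/\sqrt{\omega_0}$, so $|\langle y,d^j\rangle|\le C\delta$. There are finitely many pairs $(U,d^j)$, and the claim follows.
\end{proof}

\paragraph{Regular parameters.}
For nonempty $S\subset A$, let $w_S(x)$ minimize $\ell(\cdot,x)$ on the affine hull of $S$. It is $C^2$ by the implicit function theorem. By strong convexity the map $w$ is locally Lipschitz. At each $x$ it equals some $w_S(x)$: take $S=A$ for MP, and otherwise take the points of $A$ in the smallest face containing $w(x)$.

Consider the coordinates of the maps
\[
w-w_S,\qquad W-w_S,\qquad \nabla_1\ell(w_S(\cdot),\cdot)^\top d(\cdot),
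\]
where $W$ and $d$ range over the iterates and directions defined by all finite lists of frozen decisions. This is a countable family of locally Lipschitz functions on open sets. Each has zero derivative at almost every point of its zero set \citep[Section~3.1]{evans92}. Call $x$ \emph{regular} if every member that vanishes at $x$ is differentiable there with zero derivative. Almost every $x$ is regular, and at such a point
\begin{equation}\label{eq:reg}
w(x)=w_S(x)\quad\Longrightarrow\quad Dw(x)=Dw_S(x).
\end{equation}
Fix such an $S$. We regard $e_t$, $\bar d_t$ and $p$ as $C^2$ functions near $x$, by freezing the decisions and replacing $w(\cdot)$ with $w_S(\cdot)$. A prime denotes the derivative with respect to one coordinate of $x$. In particular, $\Delta_t:=e_t'$ is a column of $J_t(x)-Dw(x)$.

The following lemma transfers information from the error to its derivative.

\begin{lemma}\label{le:bc}
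For almost every $x$, and every run at $x$ that does not stop and has finitely many bad steps, there is $B>1$ with the following property. For large $t$ and every subspace $V$ spanned by some of the vectors $\bar d_s$,
\[
\dist(e_t,V)\le B^{-t}\quad\Longrightarrow\quad\dist(\Delta_t,V)\le C\rho^t.
\]
\end{lemma}

\begin{proof}
Fix an integer $j\geq1$, the decisions of the first $j$ steps, and a closed rational cube $Q$ in the domain of the resulting frozen iterate. Consider the runs at points of $Q$ that begin with these decisions and, from time $j$ on, have only good steps and satisfy $\|w_t\|\le j$ and $\|d_t\|\ge1/j$. By Lemma~\ref{le:primal}, countably many such classes cover all the runs in question. It suffices to treat one class.

A good step has the form $w\mapsto w+\xi_t\hat\eta(w,x)d(w)$, with finitely many choices of the affine map $d$. Multiply this step by a smooth function of $w$ that is compactly supported in $\{d\ne0\}$ and equals one near $\{\|w\|\le j,\ \|d(w)\|\ge1/j\}$. This changes neither the runs in the class nor their derivatives. The modified steps have uniformly bounded $C^2$ norms on $\R^n\times Q$.

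Let $\mathcal F_t$ consist of the minors of order $k+1$ of all matrices
\[
[\,\bar d^{\,1}(\cdot),\dots,\bar d^{\,k}(\cdot),\ W(\cdot)-w_S(\cdot)\,],\qquad 0\le k<n.
\]
Here $W$ is any modified frozen iterate at time $t$, $S\subset A$, and each $\bar d^{\,i}$ has the form $a$, $a-b$ or $\pm(a-w_S)$ with $a,b\in A$. By the chain rule, there is $\Gamma>1$ such that $\mathcal F_t$ has at most $\Gamma^t$ members, each of $C^2(Q)$ norm at most $\Gamma^t$.

Put $B_0=8\Gamma^2$ and fix $\varphi\in\mathcal F_t$. Split each segment of $Q$ in the direction of differentiation into $\mathcal O((2\Gamma)^t)$ intervals of length at most $\frac12(2\Gamma)^{-t}$. If $|\varphi'|>2^{-t}$ somewhere on an interval, then $|\varphi'|\ge2^{-t-1}$ throughout it. The set $\{|\varphi|\le B_0^{-t}\}$ then has length at most $4(2/B_0)^t$ in that interval. By Fubini's theorem and a union bound, the set
\[
\{x\in Q:\ |\varphi(x)|\le B_0^{-t}\text{ and }|\varphi'(x)|>2^{-t}\text{ for some }\varphi\in\mathcal F_t\}
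\]
has measure $\mathcal O((4\Gamma^2/B_0)^t)=\mathcal O(2^{-t})$. By the Borel-Cantelli lemma, almost every $x$ belongs to finitely many of these sets.

Take such a regular $x$, set $B=2B_0$, and choose a basis $\bar d^{\,1},\dots,\bar d^{\,k}$ of $V$ among the $\bar d_s$. We may assume $k<n$. If $\dist(e_t,V)\le B^{-t}$ and $t$ is large, the maximal minors of $[\bar d^{\,1},\dots,\bar d^{\,k},e_t]$ have modulus at most $B_0^{-t}$. Their derivatives therefore have modulus at most $2^{-t}$. By multilinearity, the maximal minors of $[\bar d^{\,1},\dots,\bar d^{\,k},\Delta_t]$ are $\mathcal O(2^{-t}+\|e_t\|)$. There are finitely many possible bases, so $\dist(\Delta_t,V)\le C\rho^t$.
\end{proof}

\subsection{Convergence}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:conv}}]
Let $x$ be regular and satisfy Lemma~\ref{le:bc}. If the run stops at time $t$, then $w_t=w_S(x)$, and regularity gives $J_t(x)=Dw(x)$. Assume that it does not stop.

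For large $t$ the step is good, so $\eta_t=-\xi_tg_t^\top d_t/K_t$, where
\[
K_t=L\|d_t\|^2\qquad\text{or}\qquad K_t=\int_0^1d_t^\top\nabla^2_{11}\ell(w_t+s\hat\eta_td_t,x)\,d_t\,ds .
\]
For each frozen direction, $K_t$ is a positive $C^1$ function of $(w_t,x)$ near $(w(x),x)$. Its value $\bar K_t$ at that point is $L\|\bar d_t\|^2$ or $\bar d_t^\top H\bar d_t$, respectively. Since $p^\top d_t=0$, regularity gives $(p^\top d_t)'=0$. Moreover,
\[
g_t-p=\mathcal O(\rho^t),\qquad (g_t-p)'=H\Delta_t+\mathcal O(\rho^t(1+\|\Delta_t\|)).
\]
Differentiating $e_{t+1}=e_t+\eta_td_t$, we obtain
\[
\Delta_{t+1}=R_t\Delta_t+\mathcal O\big(\rho^t(1+\|\Delta_t\|)\big),\qquad R_t=I-\xi_t\frac{\bar d_t\bar d_t^\top H}{\bar K_t}.
\]
In the inner product defined by $H$, the maps $R_t$ are as in Lemma~\ref{le:proj}, with $\omega_0=\mu/(2L)$. In particular they are nonexpansive. Hence $(\Delta_t)$ is bounded and, uniformly in $s\ge t$,
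\begin{equation}\label{eq:prod}
\Delta_s=R_{s-1}\cdots R_t\Delta_t+\mathcal O(\rho^t).
\end{equation}

Choose an integer $N\ge2$ with $\rho^N<1/B$, and let $V_t=\operatorname{span}\{\bar d_s:t\le s<Nt\}$. By \eqref{eq:mod}, $\dist(e_t,V_t)\le C\rho^{Nt}\le B^{-t}$ for large $t$. Lemma~\ref{le:bc} gives
\begin{equation}\label{eq:near}
\dist(\Delta_t,V_t)\le C\rho^t.
\end{equation}
Combining \eqref{eq:prod}, \eqref{eq:near} and Lemma~\ref{le:proj}, we find
\[
\|\Delta_{Nt}\|_H\le\vartheta\|\Delta_t\|_H+C\rho^t.
\]
Along $t_k=N^kt_0$, with $t_0$ large, this yields $\|\Delta_{t_k}\|\le C\vartheta^k$. By \eqref{eq:prod} the same bound holds for $t_k\le t\le t_{k+1}$. The theorem follows with $c=\log(1/\vartheta)/\log N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:random}}]
The exceptional sets above are defined by countably many Borel conditions on $(x,\xi)$. By Fubini's theorem, for almost every $x$, relations \eqref{eq:prod} and \eqref{eq:near} hold almost surely on the event that the run does not stop and has finitely many bad steps. Runs that stop are treated as before. Fix such an $x$.

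Let $\mathcal V$ be the finite family of subspaces spanned by possible values of $\bar d_t$. Define
\[
Y_s=\max_{V\in\mathcal V}\ \log^+\frac{\dist(\hat\eta_sd_s,V)}{\dist(e_s+\xi_s\hat\eta_sd_s,V)},
\]
where terms with zero numerator are $0$, and $Y_s=0$ after a stop. Given the past, the set of $\xi_s$ for which one ratio exceeds $\exp(y)$ has length at most $2\exp(-y)$. Thus $\mathbb P(Y_s>y\mid\xi_0,\dots,\xi_{s-1})\le4|\mathcal V|\exp(-y)$ for $y\ge0$.

Put $\chi=\log(1/\rho)$ and fix $y$ with $4|\mathcal V|\exp(-y)\le\chi/8$. The variables $(Y_s-y)_+$ have conditional means at most $\chi/8$ and bounded conditional variances. By the strong law for martingale differences, almost surely
\begin{equation}\label{eq:lln}
\sum_{s\le2k}(Y_s-y)_+\le\chi k/2\qquad\text{for large }k.
\end{equation}

Consider a run in the event above. Let $V_\infty$ be the span of the values that $\bar d_t$ takes infinitely often. For an integer $T$, call a large time $t$ \emph{deficient} if $\bar d_t,\dots,\bar d_{t+T-1}$ span a proper subspace $V$ of $V_\infty$. In that case, let $s<t$ be the last time with $\bar d_s\notin V$. It exists and tends to infinity with $t$. Lemma~\ref{le:primal} and \eqref{eq:mod} give
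\[
\dist(\hat\eta_sd_s,V)\ge c\|e_s\|,\qquad \dist(e_{s+1},V)\le2\|e_{t+T}\|\le C\rho^{t+T-s}\|e_s\|,
\]
with constants independent of $T$. For $T$ large enough, this implies $\chi(t-s)\le(Y_s-y)_+$.

Each $s$ therefore accounts for at most $(Y_s-y)_+/\chi$ deficient times. By \eqref{eq:lln}, at most $k/2$ times in $[k,2k)$ are deficient. This interval then contains at least $k/(2T)-1$ disjoint windows whose directions span $V_\infty$. Since $V_k\subset V_\infty$ for large $k$, relations \eqref{eq:prod}, \eqref{eq:near} and Lemma~\ref{le:proj} give $\|\Delta_s\|\le C(\vartheta^{k/(2T)}+\rho^k)$ for all $s\ge2k$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:aid}}]
Let $x$ be regular. Since $w_t\to w(x)$ and $A$ has finitely many subsets, $w(x)\in\conv(S_t)$ for large $t$. Also $S_t\subset A_0$, by Lemma~\ref{le:primal} or because the run has stopped. Hence $w(x)=w_{S_t}(x)$, and \eqref{eq:reg} gives $Dw(x)=Dw_{S_t}(x)$.

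Differentiating the optimality condition of $w_{S_t}$ shows that $\nabla f(x)=\nabla_2E-(\nabla^2_{12}\ell)^\top u^*$, with all terms evaluated at $(w(x),x)$. Here $u^*$ is the unique solution of $U_t^\top(Hu-\nabla_1E)=0$ in the range of $U_t$.

Iteration \eqref{eq:aid} solves the same system with data evaluated at $w_t$, whose solution is $u^*+\mathcal O(\|e_t\|)$. On the range of $U_t$, in the norm defined by $\nabla^2_{11}\ell(w_t,x)$, it contracts by the factor $1-\mu\varsigma^2/(L\|U_t\|_F^2)$, where $\varsigma$ is the least nonzero singular value of $U_t$. There are finitely many matrices $U_t$, so the claim follows for large $t$ from Lemma~\ref{le:primal}(i). The remaining values of $t$ are absorbed in $C$, since $u_k$ is bounded in $k$.
\end{proof}

\subsection{Slow convergence and divergence}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:slow}}]
We use the first instance of Section~\ref{sec:ex}, with its notation. Fix an integer $N\ge2^{1/c}$, and put $\omega=\beta^2/\rho$ and $\nu=(1-\beta)/\rho$. Choose $\alpha$ small, and then $\eps$ so small that $\omega\le\rho^N$. Then $\omega$ is close to $1$, and
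\[
\nu/\omega\le0.01,\qquad \nu/(1-\omega)>1/2.
\]
A Gauss-Southwell step selects a column $v$ maximizing the score $|v^\top Me_t|$, and projects the residual $Me_t$ orthogonally onto $v^\perp$.

\medskip\noindent\textbf{A) Rounds.}
Round $j\ge0$ starts with a residual $\delta\rho^j(0,0,\gamma y,\gamma z,Z,Z)$. Initially $(y,z)=(0,x)$. During the round we divide residuals and scores by $\delta\rho^j$. We will maintain $|y|,|z|\le3$, so the score of $v_4$ is always below $3$.

Say that the residual is \emph{at rest} when its first two coordinates vanish. At the start of a round, $v_+$ and $v_-$ both have score $1/\rho$, while $v_1,v_2,v_3$ have scores $\mathcal O(\alpha^2)$. Suppose that $v_s$ is selected, with $s=\pm1$. This multiplies the corresponding coordinate $Z$ by $\rho$ and sets the first two coordinates to $(s,3s)$. The next three steps are forced, as the following table shows. Its entries are exact up to $\mathcal O(\alpha^2+\eps^2)$.
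\[
\begin{array}{c|cccc|c}
\text{first two coordinates}&v_1&v_2&v_3&v_\pm&\text{selected}\\\hline
(s,3s)&6&15&16&\le2&v_3\\
(-s,s)&6&5&0&\le2&v_1\\
(0,s)&0&5&4&\le2&v_2
\end{array}
\]
After these four steps the residual is exactly at rest. Its third coordinate has become
\[
\gamma y-\alpha\,\frac{4s+\alpha\gamma y}{2+\alpha^2}=\gamma(\beta y-s).
\]
Now $v_s$ has score $1$ and $v_{-s}$ has score $1/\rho$. Unless $v_4$ intervenes, four steps with sign $-s$ complete the round. In the scale of the next round, the result is
\begin{equation}\label{eq:round}
(y,z)\mapsto(\omega y+\nu s,\ z/\rho),
\end{equation}
and we are free to choose $s$.

At either of the two rests, $v_4$ is selected if $|y+z|>2.4$, and it is not selected if $|y+z|<2.4$. A step along $v_4$ replaces $(y,z)$ by $\frac12(y-z,z-y)$ and changes nothing else.

\medskip\noindent\textbf{B) Choice of the signs.}
We group the rounds into epochs, and number them from $0$ within each epoch. An epoch starts with $|y_0|\le1.01$ and $|z_0|$ small. We use the convention $\sign0=1$. If $z_0=0$, choose $s=-\sign y$ forever. Then $|y|\le2.01$ throughout, and $v_4$ is never selected again.

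Otherwise, by symmetry, assume $z_0>0$. Put $z_i=z_0\rho^{-i}$, and let $T$ be the first index with $z_T\ge5/4$. We take $X=(0,x_0)$ with $x_0$ so small that $\rho^{T/2}\le10^{-3}$ in the first epoch. Later epochs will be longer. Define backwards
\[
\hat y_T=\frac{z_T-1}{\beta}\in[0.25,0.26],\qquad s_i=\sign\hat y_{i+1},\qquad \hat y_i=\frac{\hat y_{i+1}-\nu s_i}{\omega}\quad(0\le i<T).
\]
If $0\le\hat y_{i+1}\le0.26$, then $-\nu/\omega\le\hat y_i\le\hat y_{i+1}$, because $\nu/(1-\omega)>1/2$. If $-\nu/\omega\le\hat y_{i+1}<0$, then $|\hat y_i|\le\nu/\omega$. By induction,
\[
|\hat y_i|\le0.26,\qquad|\beta\hat y_i-s_i|\le1.01\qquad(i<T).
\]

Use the signs $s_0,\dots,s_{T-1}$. As long as $v_4$ has not been selected, \eqref{eq:round} gives
\[
|y_i-\hat y_i|\le1.27\,\omega^i,\qquad z_i\le1.26\,\rho^{T-i}.
\]
One of these two bounds is below $0.01$. So $|y+z|\le1.01+1.27+0.01<2.4$ at every rest up to the start of round $T$, and $v_4$ is indeed not selected.

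In round $T$ choose $s=-1$. At the middle rest, $y=\beta y_T+1$ differs from $z_T$ by at most $1.27\,\omega^T$. Hence $y+z>2.49$, and $v_4$ is selected. After that step $|y|=|z|\le0.64\,\omega^T$ and $y+z=0$. The second half of the round then leads to a new epoch with $|y_0|\le1.01$ and $|z_0|\le\omega^T\le\rho^{NT}$. The index $T$ of the new epoch is at least $N$ times the old one. Consequently, at most $1+\log_Nt$ of the first $t$ steps are along $v_4$.

\medskip\noindent\textbf{C) The derivative.}
The vector $M\Delta_t$ undergoes the same projections as the residual, starting from $(0,0,0,\delta\gamma,0,0)$. At every rest it has the form $(0,0,\dot y,\dot z,0,0)$. A half-round multiplies $\dot y$ by $\beta$ and never changes $\dot z$. A step along $v_4$ replaces $(\dot y,\dot z)$ by $\frac12(\dot y-\dot z,\dot z-\dot y)$. Thus $\dot y\le0<\dot z$ always, and such a step keeps at least half of $\dot z$. At time $t\geq1$,
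\[
\dot z\ge\delta\gamma\,2^{-1-\log_Nt}\ge\tfrac12\delta\gamma\,t^{-c}.
\]
This is \eqref{eq:slow}, with $\theta^\top$ equal to $2/(\delta\gamma)$ times the fourth row of $M$.

For PW, all twelve weights start at $1/12$. While they are positive we may take $b_t=-a_t$, and a good step is then a Gauss-Southwell step. The trajectory above has length $\mathcal O(\delta)$, uniformly in $x$. For small $\delta$, no step is bad and $w(x)$ is interior. This proves (i).

\medskip\noindent\textbf{D) Removing the ties.}
The sign $s_j(x)$ chosen in round $j$ of the run is a Borel function of $x$. By Lusin's theorem, there is a compact $K$ of nearly full measure on which every $s_j$ is continuous. Choose $\varphi_j\in C_c^\infty(X)$ that is locally constant near $K$ and equals $-s_j$ on $K$.

Ties occur only at the start of a round. At the start of round $j$, coordinates $1,2,5,6$ of $Mw_t$ form a point that does not depend on $x$. In these four coordinates, all other iterates and $w(x)$ stay at a positive distance from that point, uniformly in $x$. Let $\chi_j(w)$ be a smooth bump in these coordinates, equal to one near the point and zero near all the others. Add to $\ell$ the function
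\[
\sum_j\epsilon_j\,\varphi_j(x)\,\chi_j(w)\,(Mw)_1 .
\]
If the $\epsilon_j>0$ decrease fast enough, this sum is $C^\infty$ and arbitrarily small. It then preserves strong convexity, the minimizer $w(x)$, and all the strict comparisons above.

For $x\in K$, it makes $v_{s_j(x)}$ the unique choice at the start of round $j$. An exact search, and its derivative, are determined by the optimality condition near its endpoint. The only searches ending in a bump are along $v_2$, whose first coordinate is zero, so these conditions are unchanged. Hence $w_t$ and $J_t$ are unchanged, which proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:div}}]
We use the second construction of Section~\ref{sec:ex}. We first fix $\delta$ small, and then take $\eps$ small.

\medskip\noindent\textbf{A) Rescaled steps.}
Define
\[
r=\eps^2(z+\eps^2),\qquad \varrho=r/\eps^4,\qquad u=\frac{y+\eps^4(u^0+x\mathbf e)}{r}.
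\]
Initially $\varrho=1$ and $u=u^0+x\mathbf e$. By \eqref{eq:ell}, the inner product of $\nabla_1\ell$ with a point of score $\phi$ is $r\phi(u)$. So $a_t$ has the least score at $u$, and $b_t$ has the greatest score among the active points.

Consider a step of size $\eta=r\nu$ along a direction of score $\phi$. Direct substitution gives
\begin{equation}\label{eq:step}
\frac{r_+}{r}=1+\eps^3\nu\phi(0),\qquad u_+=\frac{u+\nu\nabla\phi}{1+\eps^3\nu\phi(0)},\qquad \frac{\hat\eta}{r}=\frac{-\phi(u)}{\|\nabla\phi\|^2+\eps^2\phi(0)^2}.
\end{equation}
The estimates below hold together with their first derivatives in $(u,\log\varrho,x)$, uniformly for bounded $u$ and $0<\varrho\le2$. The score of the iterate itself has gradient $\eps^4(\varrho u-u^0-x\mathbf e)=\mathcal O(\eps^4)$ and constant term $\eps(\varrho-1)=\mathcal O(\eps)$. Hence \eqref{eq:step} gives the following, for both directions $a-0$ and $a-w_t$.
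\begin{itemize}
\item A good step towards a steep point $a$ projects $u$ orthogonally onto $\{\phi_a=0\}$, up to $\mathcal O(\eps)$. Moreover $r_+/r=1+\mathcal O(\eps^3)$.
\item A good step towards a flat point has $\eps^2\nu=1/h+\mathcal O(\eps)$. It gives $u_+=u+\nabla\psi+\mathcal O(\eps)$ and $r_+/r=1-\eps+\mathcal O(\eps^2)$.
\end{itemize}
In both cases $\eta=\mathcal O(\eps^2\varrho)$. Suppose that $v$ enters the active set with stepsize $r\nu$, and that the next step is a good step towards another point. The maximal stepsize for then removing $v$ is $r(\nu+\mathcal O(\eps))$, with the current value of $r$. That removal has $r_+/r=1+\mathcal O(\eps^3)$.

\medskip\noindent\textbf{B) One cycle.}
Suppose that $u=u^0+\mathcal O(\delta)$, $\varrho\le1$, $v$ is inactive, and the origin has weight at least $1/2$. We check that the algorithm follows Table~\ref{tab}.

For PW, the least score is attained successively at $v$, $\psi_0$, $c$, and one of $\psi_\pm$. Here we use that $\psi_0<\psi_\pm$ near $u=1$ and $\psi_0>\psi_\pm$ near $u=2$. The away point is $v$ in the third step and the origin in the others. The only comparison that is not strict in the table concerns $v$ and the origin in the second step. The first step multiplies the negative number $r\phi_v(u)$ by
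\[
1-\frac{4+4\eps^3}{4+4\eps^2}>0,
\]
so the origin has strictly greater score. Up to $\mathcal O(\delta+\eps)$, the first step has $\nu=2$ and the third has $\hat\eta/r=26/9>2$. The third step therefore removes $v$, and moves $u$ by $-3\nu+\mathcal O(\eps)$. Starting from $u=-3+\zeta$, we have $\nu=2-\zeta/2+\mathcal O(\eps)$. Before the last step, $u=2+\frac32\zeta+\mathcal O(\eps)$.

For AS, the FW gaps divided by $r$ are close to $22,16,3,5,3$, and the away gaps divided by $r$ are close to $0,0,44,0,2$. So only the third step is an away step, and the selected points are those in the table. Up to $\mathcal O(\delta+\eps)$, the first step has $\nu=2/11$ and the third has $\hat\eta/r=4/11$. Thus $v$ is dropped. Up to $\mathcal O(\eps)$, a deviation $(\sigma_1,\sigma_2)$ from the cycle evolves as
\[
(\sigma_1,\sigma_2)\mapsto(0,\sigma_2)\mapsto\big(\tfrac{\sigma_2}2,\tfrac{\sigma_2}2\big)\mapsto\big(\sigma_1+\tfrac{\sigma_2}2,\tfrac{\sigma_2}2\big)\mapsto\tfrac{4\sigma_1+3\sigma_2}{10}\,(2,1).
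\]

Put $\Lambda=3/2$ and $\pi(\sigma)=\sigma$ for PW. Put $\Lambda=11/10$ and $\pi(\sigma)=(4\sigma_1+3\sigma_2)/11$ for AS. Write $u=u^0+\zeta\mathbf e+\mathbf n$ with $\pi(\mathbf n)=0$. In both cases the last step starts at $u^{\rm last}+\Lambda\zeta\mathbf e+\mathcal O(\eps)$. By the definition of $\psi_\pm$, the cycle ends at
\begin{equation}\label{eq:return}
u^0+(\Lambda\zeta-s\delta)\mathbf e+\mathcal O(\eps),
\end{equation}
where $s=\pm1$ equals $\sign\zeta$ unless $\zeta=\mathcal O(\eps)$. The cycle multiplies $\varrho$ by a factor in $[1-3\eps,1-\eps/2]$.

\medskip\noindent\textbf{C) The cycle repeats forever.}
If $|\zeta|\le6\delta/5$, then $|\Lambda\zeta-s\delta|\le\delta+\mathcal O(\eps)$. Hence the region $\{|\zeta|\le6\delta/5,\ \|\mathbf n\|\le\delta\}$ is invariant under \eqref{eq:return}, however a tie between $\psi_\pm$ is resolved. It contains the initial point. The sum of all stepsizes is $\mathcal O(\eps^2\sum_j(1-\eps/2)^j)=\mathcal O(\eps)$, so the origin keeps weight at least $1/2$. By induction, part B applies to every cycle.

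Since $r\to0$, the iterates converge to the unconstrained minimizer of \eqref{eq:ell}. This point is therefore $w(x)$, and it is affine in $x$. The limit weights are positive on the origin, on $c$, on a flat point and, for AS, on $b$. These points are affinely independent for small $\eps$, so $w(x)$ is interior. Each of the six points has the strictly least or strictly greatest score at some $u$, so all are vertices.

\medskip\noindent\textbf{D) Growth of the derivative.}
For either frozen sign $s$, the Jacobian of a cycle in the variables $(\zeta,\mathbf n,\log\varrho,x)$ is
\[
\operatorname{diag}(\Lambda,0,1,1)+\mathcal O(\eps).
\]
Since $\Lambda>1$, it preserves the cone
\[
\|\mathbf n'\|\le|\zeta'|,\qquad|(\log\varrho)'|\le|\zeta'|/10,\qquad|x'|\le|\zeta'|,
\]
and on this cone it multiplies $|\zeta'|$ by at least $\Lambda-\mathcal O(\eps)$. The initial derivative $(1,0,0,1)$ lies in the cone.

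The $y$-component of $e_t$ is $ru$, and $|\pi(u)|\le4$ at the start of a cycle. After $j$ cycles, therefore,
\[
\big|(r\pi(u))'\big|=r\,\big|\zeta'+\pi(u)(\log\varrho)'\big|\ \ge\ \frac r2|\zeta'|\ \ge\ \frac{\eps^4}{2}\Big[(1-3\eps)\big(\Lambda-\mathcal O(\eps)\big)\Big]^j\ \ge\ \frac{\eps^4}{2}\,1.05^{\,j}.
\]
The theorem follows with $\theta^\top(y,z)=2\eps^{-4}\pi(y)$.
\end{proof}

\end{document}
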